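\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{halign title=center,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
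\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{Risk Quadrangles under Heteroscedasticity:\\
Statistic Tracking in Location--Scale Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with a law-invariant measure of error recovers the true coefficients when the noise is independent of the regressors and is centered by the statistic of that error. This paper determines for which statistics the same can hold after the noise is multiplied by an arbitrary scale depending on the regressors. We consider law-invariant subregular risk quadrangles whose deviation is finite on some $\cL^p$, $p<\infty$, and assume no smoothness, homogeneity, or expectation structure. On bounded random variables, the statistics that can be tracked in this sense are exactly those of the errors $N(\|X_+\|_r,\|X_-\|_r)$, where $1\le r\le p$ and $N$ is a monotone norm. The family contains the mean, quantiles, and expectiles. It also contains non-elicitable statistics, but not CVaR. When $p<2$ or the risk measure is monotone, the deviation is determined as well, up to a nondecreasing transformation. This can fail at $p=2$. In particular, we obtain an explicit formula for all coherent risk measures in this class that belong to a quadrangle with the tracking property.
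\end{abstract}

\section{Introduction}
This paper continues the study of generalized regression in the Risk Quadrangle (RQ) of Rockafellar and Uryasev \cite{RU}, in the subregular form given to it by Grechuk, Malandii, Rockafellar, and Uryasev \cite{GMRU}. The parts of that theory needed here are recalled in Subsection~\ref{sub:defs}.

\paragraph{Background.} A measure of error $\cE$ generates a deviation $\cD$, a statistic $\cS$, a risk $\cR$, and a regret $\cV$.
\begin{tcolorbox}[title=\small General Relationships]
\small
\[
\cD(X)=\min_C\cE(X-C),\qquad \cS(X)=\argmin_C\cE(X-C),
\]
\[
\cR(X)=\E[X]+\cD(X),\qquad \cV(X)=\E[X]+\cE(X).
\]
\end{tcolorbox}
\noindent
Regression minimizes $\cE(Y-f(\bX))$ over a class of functions $f$, in order to estimate the conditional statistic $\cS(Y|\bX)$. Since $\cE$ need not be an expected loss, the framework reaches statistics that are not elicitable, that is, are not minimizers of any expected loss \cite{Gn}.

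Two results in \cite[Section 4]{GMRU} support this use of regression. The first allows any conditional distributions but requires $\cE$ to be an expected loss. The second, which comes from \cite[Theorem 5.1]{RR}, allows general errors but requires additive noise independent of $\bX$. In the latter model all statistics have the same slopes, so the choice of statistic affects only the intercept.

\paragraph{Motivation.} The simplest model in which the choice of statistic matters for the slopes is the location--scale model
\begin{equation}\label{eq:model}
Y=f^*(\bX)+\sigma(\bX)\,\eps,\qquad \sigma\ge0,\quad \eps\text{ independent of }\bX,\quad 0\in\cS(\eps).
\end{equation}
For errors that are not expected losses, neither result applies to it. We call a quadrangle \emph{scale tracking} if regression returns $f^*$ for every bounded scale function and every bounded centered noise. We ask which statistics and which risk measures belong to such quadrangles. Throughout, the error is law-invariant and subregular, and $\cD$ is finite on some $\cL^p$ with $p<\infty$.

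\medskip
\textbf{\textit{Practical aspects.}} Write $X_\pm=\max\{\pm X,0\}$. Every error of the form
\begin{equation}\label{eq:two}
\cE_{r,N}(X)=N\big(\|X_+\|_r,\|X_-\|_r\big),\qquad 1\le r<\infty,\quad N\text{ a monotone norm},
\end{equation}
is scale tracking (Theorem~\ref{th:track}). The resulting estimator is a single convex program in the residuals, and it needs no estimate of $\sigma$. The piecewise linear mean and expectile quadrangles of \cite{GMRU} are covered. So are quadrangles with non-elicitable statistics, which shows that the RQ can go beyond elicitability even under heteroscedasticity.

\medskip
\textbf{\textit{Theoretical aspects.}} The sufficiency of \eqref{eq:two} has a short proof. The main results are two converses.
\begin{tcolorbox}[title=\small Main Results]
\small
\begin{itemize}
\item \emph{Statistic Theorem.} On bounded random variables, the statistic of a scale tracking quadrangle is that of an error \eqref{eq:two} with $r\le p$. If $\cR$ is monotone, one can take $r=1$.
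\item \emph{Deviation Theorem.} If, in addition, $p<2$ or $\cR$ is monotone, then $\cD$ is a nondecreasing function of the deviation generated by that error.
\item \emph{Coherent case.} A law-invariant subregular risk measure that is finite on $\cL^p$ and coherent in the basic sense belongs to a scale tracking quadrangle if and only if
\[
\cR(X)=\E[X]+\min_C N\big(\E[(X-C)_+],\E[(X-C)_-]\big)
\]
for a monotone norm $N$ with $N(0,1)\le1$.
\end{itemize}
\end{tcolorbox}

\textbf{\textit{Relation to earlier work.}} For expected losses, Dimitriadis, Fissler, and Ziegel \cite{DFZ} link consistency in regression to consistency of the loss for the statistic. Quantile, expectile, and $\cL^r$-quantile regression \cite{KB,NP,Chen} are the classical cases of \eqref{eq:two}. Outside expected losses, Li, Zhang, and He \cite{LZH} showed that the superquantile regression of \cite{RRM} does not in general recover the conditional CVaR. Malandii and Uryasev \cite{MU} showed that regression with their piecewise linear mean error acts as a quantile regression at an automatically chosen level. That mechanism also underlies Theorem~\ref{th:track} for $r=1$. These works treat expected losses or particular errors, whereas the converses here range over all errors in the class described above.

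Two ideas are borrowed from other fields. To prove the Statistic Theorem we extract an $\cL^r$ structure from a law-invariant functional, in the spirit of Krivine's theorem and the theory of Boyd indices \cite{Kr}, \cite[Section 2.b]{LT}; see also \cite{AN}. To prove the Deviation Theorem we use the principle behind Chow's theorem \cite{Chow}: a function invariant under two flows is invariant under their commutators. Both arguments are carried out directly, and the theorems just cited are not used.

\paragraph{Outline.} Section~\ref{sec:ex} presents examples. Section~\ref{sec:theory} gives the definitions and proves the three theorems. Section~\ref{sec:reg} draws the consequences for linear regression and records the limits of the results.

\section{Examples of Risk Quadrangles}\label{sec:ex}
A \emph{monotone norm} is a convex, positively homogeneous function $N:\R_+^2\to\R_+$ that is nondecreasing in each argument and positive away from the origin. We denote partial moments by $M_\theta^\pm(X)=\E[X_\pm^\theta]$ for $\theta>0$, and put $M_0^\pm(X)=\Pb(\pm X>0)$.

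\begin{example}[Two-Sided $\cL^r$ Quadrangle, $1\le r<\infty$]\label{ex:two}
This is the quadrangle generated by \eqref{eq:two}. \emph{It is regular and scale tracking.}
\begin{tcolorbox}[title=1. Two-Sided $\cL^r$ Quadrangle]
\vspace{-0.4cm}
\begin{align*}
\cS_{r,N}(X)&=\argmin_C N\big(\|(X-C)_+\|_r,\|(X-C)_-\|_r\big)\\
\cR_{r,N}(X)&=\E[X]+\cD_{r,N}(X)\\
\cD_{r,N}(X)&=\min_C N\big(\|(X-C)_+\|_r,\|(X-C)_-\|_r\big)\\
\cV_{r,N}(X)&=\E[X]+\cE_{r,N}(X)\\
\cE_{r,N}(X)&=N\big(\|X_+\|_r,\|X_-\|_r\big)
\end{align*}
\end{tcolorbox}
\noindent The following choices reproduce the statistic and the deviation of quadrangles listed in \cite{GMRU}.
\begin{center}
\begin{tabular}{cllc}
$r$ & $N(a,b)$ & statistic & example in \cite{GMRU}\\ \hline
2 & $\lambda(a^2+b^2)^{1/2}$ & mean & 1\\
1 & $\frac{\alpha}{1-\alpha}a+b$ & quantile & 2\\
1 & $\max\{a/K,\ b/(K+1)\}$ & expectile & 7\\
1 & $\max\{a,b\}$ & mean & 8\\
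2 & $(\beta qa^2+\beta(1-q)b^2)^{1/2}$ & expectile & 10.5
\end{tabular}
\end{center}
\end{example}

\begin{example}[Euclidean Partial Moment Quadrangle]\label{ex:euclid}
Take $r=1$ and $N(a,b)=(a^2+b^2)^{1/2}$. Suppose that $X$ takes both signs and has no atom at $0$. By Proposition~\ref{prop:dual}(c),
\[
0\in\cS(X)\quad\Longleftrightarrow\quad \E[X_+]\,\Pb(X>0)=\E[X_-]\,\Pb(X<0).
\]
The equation holds for the laws $\frac12\delta_1+\frac12\delta_{-1}$ and $\frac13\delta_4+\frac23\delta_{-1}$. For their equal mixture its two sides are $55/144$ and $49/144$. A common minimizer of an expected loss under two laws also minimizes it under their mixture, so this statistic is not elicitable. \emph{The quadrangle is regular, coherent, and scale tracking.}
\end{example}

\begin{example}[Mean-Based Quadrangle with Two Exponents]\label{ex:sum}
On $\cL^2$ let
\[
\cE(X)=\max\{\E[X_+],\E[X_-]\}+\|X\|_2 .
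\]
Both summands are scale tracking and have the mean as their statistic, so the same is true of $\cE$. If $X=\pm1$ with probability $t/2$ each and $X=0$ otherwise, then $\cD(X)=t/2+\sqrt t$. A two-sided quadrangle whose statistic is the mean would give a constant multiple of $t^{1/r}$. Both deviations are positively homogeneous, so the first is not a function of the second. \emph{Thus the condition $p<2$ in the Deviation Theorem cannot be relaxed to $p\le2$.}
\end{example}

\begin{example}[Statistics That Cannot Be Tracked]\label{ex:no}
By Theorem~\ref{th:track}, the condition $0\in\cS_{r,N}(\eps)$ survives multiplication of $\eps$ by an independent nonnegative factor. Let this factor be the indicator of an event of probability $t$.

For $\mathrm{CVaR}_\alpha$ the condition is lost when $t<\alpha$ and $\Pb(\eps>0)>0$. For the average of the quantiles at levels $u$ and $1-u$, $0<u<\frac12$, which is the statistic of $\nu$-support vector regression, a value of $t$ near $1$ replaces $u$ by $u/t$. The condition is then lost for a suitable skewed noise. By the Statistic Theorem, no error in our class tracks either statistic.

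This test is not sufficient. The statistic whose zero is defined by $M_1^+M_3^+=M_1^-M_3^-$ passes it. However, for any $r$, one of the exponents $1,3$ lies outside $\{r-1,r\}$. Since distinct powers are linearly independent, we can perturb the uniform density of $[-1,1]$ inside $(0,1)$ so that this moment changes, while the other one, $M^+_{r-1}$, and $M_r^+$ stay fixed. By Proposition~\ref{prop:dual}(c), the statistic differs from every $\cS_{r,N}$.
\end{example}

\section{Theoretical Framework}\label{sec:theory}

\subsection{Definitions and Axioms}\label{sub:defs}
The probability space is atomless, $1\le p<\infty$, and $q$ is the conjugate exponent. A \emph{subregular error} is a closed convex functional $\cE:\cL^p\to[0,\infty]$ with $\cE(0)=0$ such that each nonzero random variable (r.v.) $X$ has $\cE(\lambda X)>0$ for some $\lambda>0$. It is \emph{regular} if $\lambda=1$ always works.

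We use the following parts of the Quadrangle Theorem of \cite{GMRU}. The deviation $\cD$ is closed and convex, and each nonconstant $X$ has $\cD(\lambda X)>0$ for some $\lambda>0$. If $\cD(X)<\infty$, then $\cS(X)$ is a nonempty compact interval. The risk $\cR$ is monotone if and only if $\cD(X)\le\esssup X-\E[X]$ for all $X$, and this holds if $\cE(X)\le|\E[X]|$ for all $X\le0$. A monotone and positively homogeneous $\cR$ is \emph{coherent in the basic sense}.

\begin{definition}[Admissible quadrangle]
A subregular quadrangle is \emph{admissible} if $\cE$ is law-invariant and $\cD$ is finite on $\cL^p$.
\end{definition}

A law-invariant functional is a function of distributions. It can therefore be evaluated on any probability space, where it remains convex and closed. We adjoin independent r.v.s without further comment, and $\xi$ always denotes a fair random sign independent of the other variables present.

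Let $\cF$ be a finite, closed, convex, law-invariant functional on $\cL^p$. We need three standard facts.
\begin{itemize}
\item[(F1)] $\cF(\E[X|\mathcal G])\le\cF(X)$ for every $\sigma$-algebra $\mathcal G$; see \cite{BKMS}.
\item[(F2)] $\cF$ is locally Lipschitz. Its subdifferential $\partial\cF\subset\cL^q$ is nonempty and locally bounded. If $Z_n\to Z$, then weak$^*$ cluster points of subgradients at $Z_n$ are subgradients at $Z$. If $Z$ minimizes $\cF$ on $Z+L$ for a subspace $L$, then some subgradient at $Z$ annihilates $L$.
\item[(F3)] If the law of $Z$ has no atoms, every $Q\in\partial\cF(Z)$ equals $\psi(Z)$ for a nondecreasing $\psi$.
\end{itemize}
To see (F3), note that $\E[QZ']\le\E[QZ]$ whenever $Z'$ has the law of $Z$. By Hoeffding's covariance formula, $Q$ and $Z$ are then comonotone.

\begin{definition}[Neutral noise and scale tracking]\label{def:track}
An r.v. $\eps\in\cL^p$ is \emph{neutral} for $\cD$ if
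\begin{equation}\label{eq:neutral}
\cD(\sigma\eps)\le\cD(\sigma\eps+\mu)
\end{equation}
for every bounded pair $(\sigma,\mu)$ independent of $\eps$ with $\sigma\ge0$. Put
\[
\cS^\circ(X)=\{C\in\R: X-C\text{ is neutral}\}.
\]
An admissible quadrangle is \emph{scale tracking} if $\cS(X)\subseteq\cS^\circ(X)$ for every bounded $X$.
\end{definition}

In model \eqref{eq:model}, inequality \eqref{eq:neutral} says that $f^*$ minimizes the deviation of the residual. The definition thus concerns only the slopes. Proposition~\ref{prop:lin} shows that the intercept is then correct too.

Both $\cT=\cS$ and $\cT=\cS^\circ$ have the following properties on bounded r.v.s.
\begin{itemize}
\item[(T1)] $\cT(X)$ is convex.
\item[(T2)] If the $X_n$ are uniformly bounded and converge to $X$ in distribution, and $C_n\in\cT(X_n)$ converge to $C$, then $C\in\cT(X)$.
\end{itemize}
Indeed, $C\in\cS^\circ(X)$ means that $\cD(\sigma X-\sigma C)\le\cD(\sigma X+\mu)$ for all $(\sigma,\mu)$ as above, and this condition is convex in $C$. In (T2) we may assume that $X_n\to X$ in $\cL^p$. The neutral r.v.s form a closed set, and for $\cS$ we have $\cE(X-C)\le\liminf\cE(X_n-C_n)=\lim\cD(X_n)=\cD(X)$.

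The exponent $r$ will be read off from the behavior of $\cD$ on rare events. Put
\[
\Gamma(X)=\inf\{t>0:\cD(X/t)\le1\},\qquad \nu(X)=\Gamma(\xi X).
\]
The gauge $\Gamma$ is sublinear, law-invariant, unchanged by adding constants, and positive on nonconstant r.v.s. It satisfies $\Gamma\le K\|\cdot\|_p$ for some $K$. Since $(\sigma,\mu)$ can be rescaled in \eqref{eq:neutral}, an r.v. neutral for $\cD$ is neutral for $\Gamma$. The functional $\nu$ is a norm, and
\begin{equation}\label{eq:nu}
\Gamma(X)\le2\nu(X),\qquad \Gamma(\xi)\|X\|_1\le\nu(X)\le K\|X\|_p,\qquad \nu(Y)\le\nu(X)\ \text{ if }|Y|\le|X|.
\end{equation}
For the first inequality, take an independent copy $X'$ of $X$. By (F1), $\Gamma(X)\le\Gamma(X-X')=\Gamma(\xi X-\xi X')\le2\nu(X)$. For the lower bound on $\nu$, condition $\xi|X|$ on $\xi$. For the last inequality, take a sign $\xi'$ with conditional mean $\xi|Y|/|X|$ given $(\xi,X,Y)$, where $0/0=0$, and apply (F1) to $\xi'|X|$.

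\begin{definition}[Index]
Let $\omega(t)=\nu(\one_B)$, where $\Pb(B)=t$. The \emph{index} of $\cD$ is the number $r$ given by
\[
\frac1r=\liminf_{t\to0}\frac{\log\omega(t)}{\log t}.
\]
\end{definition}
By \eqref{eq:nu}, $1\le r\le p$. For every $\delta>0$,
\begin{equation}\label{eq:index}
\omega(t)\le t^{1/r-\delta}\ \text{ for all small }t,\qquad \omega(t)\ge t^{1/r+\delta}\ \text{ for some arbitrarily small }t.
\end{equation}

\subsection{Dual Representation of Two-Sided Quadrangles}
Fix $r\in[1,\infty)$, its conjugate exponent $r'$, and a monotone norm $N$. The functional $\cE_{r,N}$ is sublinear and lies between two positive multiples of $\|\cdot\|_r$, so it is a regular error. On $\R_+^2$, the function $N$ is the support function of the compact convex set
\[
W=\{(w_+,w_-)\in\R_+^2: w_+a+w_-b\le N(a,b)\text{ for all }a,b\ge0\}.
\]
Let $\cQ=\{Q\in\cL^{r'}:(\|Q_+\|_{r'},\|Q_-\|_{r'})\in W\}$. For $Q\in\cQ$, H\"older's inequality gives
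\begin{equation}\label{eq:holder}
\E[QZ]\le\E[Q_+Z_+]+\E[Q_-Z_-]\le\|Q_+\|_{r'}\|Z_+\|_r+\|Q_-\|_{r'}\|Z_-\|_r\le\cE_{r,N}(Z).
\end{equation}
Conversely, if $\E[QZ]\le\cE_{r,N}(Z)$ for all $Z$, then testing on those $Z$ that have the sign of $Q$ shows that $Q\in\cQ$. Thus $\cQ$ is the envelope of $\cE_{r,N}$.

\begin{proposition}\label{prop:dual}
Let $Z\in\cL^r$.
\begin{itemize}
\item[(a)] $0\in\cS_{r,N}(Z)$ if and only if some $Q\in\cQ$ satisfies $\E[Q]=0$ and $\E[QZ]=\cE_{r,N}(Z)$. One can take $Q$ to be a function of $Z$.
\item[(b)] Every such $Q$ belongs to $\partial\cD_{r,N}(Z)$. If $Z\neq0$, then $Q$ is a positive multiple of $|Z|^{r-1}$ on $\{Z>0\}$ and a negative multiple of $|Z|^{r-1}$ on $\{Z<0\}$.
\item[(c)] Suppose that $Z$ takes both signs and $\Pb(Z=0)=0$. Put $k_\pm=M_{r-1}^\pm(Z)/\|Z_\pm\|_r^{r-1}$. The subdifferential of $C\mapsto\cE_{r,N}(Z-C)$ at $0$ is
\[
\big\{w_-k_--w_+k_+ :\ w\text{ maximizes }w_+\|Z_+\|_r+w_-\|Z_-\|_r\text{ over }W\big\}.
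\]
In particular, the four moments $M^\pm_{r-1}(Z)$ and $M_r^\pm(Z)$ decide whether $0\in\cS_{r,N}(Z)$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) is the optimality condition in (F2), whose sufficiency follows from \eqref{eq:holder}. Conditioning on $Z$ preserves the stated properties of $Q$.

In (b), $\E[QY]=\E[Q(Y-C)]\le\cE_{r,N}(Y-C)$ for all $Y$ and $C$. Hence $\E[QY]\le\cD_{r,N}(Y)$, with equality at $Y=Z$. If $Z\ne0$, then $Q\ne0$, and $\E[Q]=0$ makes both $Q_+$ and $Q_-$ nonzero. The form of $Q$ is then the equality case of H\"older's inequality in \eqref{eq:holder}.

In (c), the convex functions $C\mapsto\|(Z-C)_\pm\|_r$ have derivatives $\mp k_\pm$ at $0$. The claim is the formula for the subdifferential of a maximum over $W$.
\end{proof}

\begin{theorem}[Location--Scale Theorem]\label{th:track}
Let $\eps,\sigma,\mu\in\cL^r$, where $\sigma\ge0$, the pair $(\sigma,\mu)$ is independent of $\eps$, and $0\in\cS_{r,N}(\eps)$. Then
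\begin{equation}\label{eq:track}
\cE_{r,N}(\sigma\eps+\mu)\ge\cE_{r,N}(\sigma\eps).
\end{equation}
In particular, $0\in\cS_{r,N}(\sigma\eps)$, and the two-sided quadrangle is scale tracking on $\cL^p$ for $p\ge r$. If $\sigma>0$ almost surely and $0$ is an interior point of the support of $\eps$, then equality holds only for $\mu=0$.
\end{theorem}
\begin{proof}
We may assume $\sigma\ne0$. Let $Q$ be a function of $\eps$ given by Proposition~\ref{prop:dual}(a). Put $\widehat Q=Q\,(\sigma/\|\sigma\|_r)^{r-1}$, with $\widehat Q=Q$ when $r=1$. By independence, $\|\widehat Q_\pm\|_{r'}=\|Q_\pm\|_{r'}$, so $\widehat Q\in\cQ$. Also $\E[\widehat Q]=\E[\widehat Q\mu]=0$. Therefore
\[
\cE_{r,N}(\sigma\eps+\mu)\ge\E[\widehat Q(\sigma\eps+\mu)]=\|\sigma\|_r\,\cE_{r,N}(\eps)=\cE_{r,N}(\sigma\eps).
\]
Adding constants to $\mu$ gives \eqref{eq:neutral} for $\cD_{r,N}$.

Suppose that equality holds under the additional assumptions. Proposition~\ref{prop:dual}(b) applies to $\widehat Q$ at both $\sigma\eps$ and $\sigma\eps+\mu$, so these two r.v.s almost surely do not have strictly opposite signs. If $\mu\ne0$, however, then with positive probability $\eps$ lies strictly between $0$ and $-\mu/\sigma$, and there the signs are opposite.
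\end{proof}

The next proposition will turn inclusions between statistics into equalities.

\begin{proposition}\label{prop:min}
Let $\cT$ satisfy (T1) and (T2), and let $\emptyset\ne\cT(X)\subseteq\cS_{r,N}(X)$ for every bounded $X$. Then $\cT=\cS_{r,N}$ on bounded r.v.s.
\end{proposition}
\begin{proof}
Note that $\cS_{r,N}(X)\subseteq[\essinf X,\esssup X]$. There is nothing to prove when this set is a single point. Otherwise, since $\cT(X)$ is closed, it suffices to show that $C\in\cT(X)$ for every interior point $C$ of $\cS_{r,N}(X)$ that is not an atom of $X$.

Proposition~\ref{prop:dual}(c) applies to $Z=X-C$ and gives a maximizer $w$ with $w_+k_+=w_-k_->0$. Multiply the law of $Z$ by $\tau_+>1$ on $(0,\infty)$ and by $\tau_-\in(0,1)$ on $(-\infty,0)$, keeping total mass one, and let $Z'$ have the new law. Both $\|Z_\pm\|_r$ and $k_\pm$ are multiplied by $\tau_\pm^{1/r}$. In particular, the ratio $\theta=\|Z_+\|_r/\|Z_-\|_r$ increases to some $\theta'>\theta$.

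Let $w'$ be any maximizer for $Z'$, and put $d=w'-w$. Then $d_+\theta+d_-\le0\le d_+\theta'+d_-$, so $d_+\ge0\ge d_-$. Hence
\[
w'_-\tau_-^{1/r}k_--w'_+\tau_+^{1/r}k_+<0,
\]
which means that $\cS_{r,N}(Z'+C)\subset(C,\infty)$. Letting $\tau_\pm\to1$ and using (T2), we find a point of $\cT(X)$ in $[C,\infty)$. The opposite reweighting gives a point in $(-\infty,C]$. Now apply (T1).
\end{proof}

\subsection{Fundamental Theorems}

\subsubsection{Characterization of the Statistic}
The first converse does not require the centering of the noise to be specified in advance. It assumes only that some centering works.

\begin{theorem}[Statistic Theorem]\label{th:stat}
Consider an admissible quadrangle such that $\cS^\circ(X)\ne\emptyset$ for every bounded $X$, and let $r\in[1,p]$ be the index of $\cD$. Then there is a monotone norm $N$ with the following properties.
\begin{itemize}
\item[(a)] $\cS^\circ=\cS_{r,N}$ on bounded r.v.s.
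\item[(b)] If the quadrangle is scale tracking, then $\cS=\cS_{r,N}$ on bounded r.v.s.
\item[(c)] If $\cR$ is monotone, then $r=1$.
\end{itemize}
Every scale tracking quadrangle satisfies the hypothesis.
\end{theorem}

\begin{proof}
The last assertion holds because $\cS(X)\neq\emptyset$. For the others, we first construct scales under which $\Gamma$ asymptotically depends on two partial moments only. This step does not use the hypothesis on $\cS^\circ$.

\begin{proposition}\label{prop:scales}
There are bounded r.v.s $\sigma_k\ge1$ with $\nu(\sigma_k)\to\infty$ such that
\[
\Gamma(\sigma_kX)-\Gamma(\sigma_kX')=o(\nu(\sigma_k))
\]
whenever $X$ and $X'$ are independent of the $\sigma_k$, take finitely many values, and satisfy $M_r^\pm(X)=M_r^\pm(X')$. If $r>1$, then $\sup_k\E[\sigma_k]<\infty$.
\end{proposition}
\begin{proof}
For $0<\eta<1$ and $\rho>1$, let $\sigma$ take values in $[1,\rho^2]$ and have the tail
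\[
G(x)=\Pb(\sigma>x)=x^{-r}\min\{x,\rho^2/x\}^\eta,\qquad 1\le x<\rho^2 .
\]
Thus $G(\lambda x)\le\lambda^{-(r-\eta)}G(x)$ for all $x,\lambda\ge1$.

Fix $k$ and take $\eta=1/(k+1)$. By \eqref{eq:nu} and \eqref{eq:index},
\[
\nu(\sigma)\ge\rho\,\omega(\rho^{-(r-\eta)})\ge\rho^{\eta/(2r)}
\]
for some arbitrarily large $\rho$. On the other hand, $\rho^2\omega(k\rho^{-2r})=O(\rho^\delta)$ for every $\delta>0$. We can therefore choose $\rho=\rho_k>k$ so that the resulting $\sigma=\sigma_k$ satisfies
\begin{equation}\label{eq:rho}
\nu(\sigma)\ge k\big(1+\rho^2\omega(k\rho^{-2r})\big).
\end{equation}
The last assertion of the proposition follows from $G(x)\le x^{-r+\eta}$.

Choose $L\ge1$ so that all nonzero values of $|X|$ and $|X'|$ lie in $[1/L,L]$, and let $k\ge L^{2r+2}$. For $L\le x<\rho^2/L$, the probability $\Pb(\sigma X>x)=\E[G(x/X);X>0]$ lies between $L^{-\eta}$ and $L^\eta$ times $G(x)M_r^+(X)$. The same holds for $X'$. With $\lambda=L^{2\eta/(r-\eta)}$ we obtain
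\begin{equation}\label{eq:tails}
\Pb(\sigma X>\lambda x)\le L^{-2\eta}\,\Pb(\sigma X>x)\le\Pb(\sigma X'>x),\qquad L\le x<\rho^2/L .
\end{equation}
This remains true if $X$ and $X'$ are exchanged, or replaced by $-X$ and $-X'$.

Let $Y$ and $Y'$ be nondecreasing functions of one uniform r.v., with the laws of $\sigma X$ and $\sigma X'$. Let $\chi$ be the projection of $\R$ onto $[L,\rho^2/L]$. By \eqref{eq:tails}, $\Pb(\chi(Y)>\lambda x)\le\Pb(\chi(Y')>x)$ for every $x$. The two variables are comonotone, so $\chi(Y)\le\lambda\chi(Y')$ almost surely. Together with the other three versions of \eqref{eq:tails}, this gives
\[
|\chi(\pm Y)-\chi(\pm Y')|\le(\lambda-1)\chi(\pm Y).
\]
Put $\widehat Y=\chi(Y)-\chi(-Y)$, and define $\widehat Y'$ in the same way. Since $\chi(\pm\sigma X)\le L\sigma$,
\begin{equation}\label{eq:middle}
\nu(\widehat Y-\widehat Y')\le2(\lambda-1)L\,\nu(\sigma).
\end{equation}
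Next, $|Y-\widehat Y|\le L+L\rho^2\one_B$ with $B=\{|Y|>\rho^2/L\}$, and $\Pb(B)\le G(\rho^2/L^2)\le k\rho^{-2r}$. By \eqref{eq:rho},
\begin{equation}\label{eq:ends}
\nu(Y-\widehat Y)\le L\,\omega(1)+L\rho^2\omega(k\rho^{-2r})=O(\nu(\sigma)/k),
\end{equation}
and likewise for $Y'$. Finally, $|\Gamma(Y)-\Gamma(Y')|\le2\nu(Y-Y')$, and $\lambda\to1$ as $k\to\infty$. The claim follows from \eqref{eq:middle} and \eqref{eq:ends}.
\end{proof}

\emph{Step 1: the limiting functional.} Fix a nonprincipal ultrafilter on the positive integers. Taking limits along it, define
\[
\cF(X)=\lim_k\frac{\Gamma(\sigma_kX)}{\nu(\sigma_k)},\qquad \beta=\lim_k\frac{\E[\sigma_k]}{\nu(\sigma_k)},
\]
where $X$ is bounded and independent of the $\sigma_k$. By \eqref{eq:nu}, $\beta$ is finite and $0\le\cF(X)\le2\|X\|_\infty$. The functional $\cF$ is sublinear and law-invariant, inherits the inequality in (F1), and satisfies $\cF(\xi)=1$. Taking $\mu=-C\sigma_k$ in the neutrality inequality for $\Gamma$ gives
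\begin{equation}\label{eq:Fmin}
\cF(\eps)\le\cF(\eps-C)\qquad\text{for every bounded neutral }\eps\text{ and every }C\in\R .
\end{equation}
Let $\Pb(A)=1/2$, and put $N_0(a,b)=\cF\big(2^{1/r}(a\one_A-b\one_{A^c})\big)$ for $a,b\ge0$. This function is sublinear, Lipschitz, and not identically zero. By Proposition~\ref{prop:scales},
\[
\cF(X)=N_0(\|X_+\|_r,\|X_-\|_r)
\]
when $X$ takes finitely many values. Uniform approximation extends the identity to all bounded $X$. We now produce a monotone norm $N$ such that
\begin{equation}\label{eq:incl}
0\in\cS_{r,N}(\eps)\qquad\text{for every bounded neutral }\eps .
\end{equation}

\emph{Step 2: the case $\beta=0$.} Averaging over $A^c$ and using (F1), we get
\[
\Gamma(a\sigma_k\one_A-b\sigma_k\one_{A^c})\ge\Gamma(a\sigma_k\one_A-b\E[\sigma_k]\one_{A^c})\ge\Gamma(a\sigma_k\one_A)-b\E[\sigma_k]\Gamma(\one_{A^c}).
\]
Hence $N_0(a,b)\ge N_0(a,0)$. By convexity, $N_0$ is nondecreasing in $b$, and similarly in $a$.

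Suppose that $N_0(0,1)=0$. Then $N_0(1,0)>0$. By hypothesis there is a neutral $\eps$ that is uniform on some interval $(u,v)$. By \eqref{eq:Fmin},
\[
N_0(1,0)\|\eps_+\|_r\le\cF(\eps)\le\cF(\eps-v)=0,
\]
so $v\le0$. Let $\sigma$ be uniform on $\{1,2\}$ and independent of $\eps$. By neutrality, (F2), and (F3), there is a nondecreasing $\psi$ with $\psi(\sigma\eps)\in\partial\Gamma(\sigma\eps)$ and $\E[\psi(\eps)]=\E[\psi(2\eps)]=0$. Since $2\eps<\eps$, the function $\psi$ is constant on $(2x,x)$ for almost every $x\in(u,v)$. These open intervals cover $(2u,v)$, so $\psi$ is constant there, and the constant is $0$. Then $\Gamma(\sigma\eps)=0$, which is impossible because $\sigma\eps$ is nonconstant.

Thus $N_0(0,1)>0$, and the mirror argument gives $N_0(1,0)>0$. So $N=N_0$ is a monotone norm, and \eqref{eq:incl} is \eqref{eq:Fmin}.

\emph{Step 3: the case $\beta>0$.} Here $r=1$ by Proposition~\ref{prop:scales}. By (F1), $\cF\ge\beta\Gamma$, so $N_0(a,b)\ge2\beta\,\Gamma(\one_A)(a+b)$. Therefore
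\[
N(a,b)=\min\{N_0(a',b'):a'\ge a,\ b'\ge b\}
\]
is a monotone norm. We also have $N_0(a+t,b+t)\ge N_0(a,b)$ for $t\ge0$. To see this, take the r.v. equal to $3a$, $-3b$, and $6t\xi$ on three events of probability $1/3$, and average out $\xi$.

Let $\eps$ be bounded and neutral, and write $a(C)=\E[(\eps-C)_+]$ and $b(C)=\E[(\eps-C)_-]$. Take any $C$ and any $a'\ge a(C)$, $b'\ge b(C)$. Since $a(C')-b(C')=\E[\eps]-C'$, we can choose $C'$ so that $a'-a(C')$ and $b'-b(C')$ have a common value $t$. The function $a(\cdot)$ is nonincreasing and $b(\cdot)$ is nondecreasing, so $t\ge0$. Thus
\[
N_0(a',b')\ge\cF(\eps-C')\ge\cF(\eps)\ge\cE_{1,N}(\eps).
\]
Minimizing over $(a',b')$ gives $\cE_{1,N}(\eps-C)\ge\cE_{1,N}(\eps)$, which is \eqref{eq:incl}.

\emph{Step 4: conclusion.} By \eqref{eq:incl}, $\cS^\circ\subseteq\cS_{r,N}$ on bounded r.v.s. Proposition~\ref{prop:min} gives (a) when applied to $\cS^\circ$, and (b) when applied to $\cS$. If $\cR$ is monotone, then $\cD(-t\sigma_k)\le t\E[\sigma_k]$ for $t>0$, so $\Gamma(-\sigma_k)\le\E[\sigma_k]$. Hence $\beta\ge\cF(-1)=N_0(0,1)>0$, and $r=1$.
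\end{proof}

\begin{remark}[One regressor suffices]
Up to additive constants, the proof uses \eqref{eq:neutral} only with $\mu$ proportional to $\sigma$. Theorem~\ref{th:stat} therefore remains true if neutrality is weakened to the following requirement: slope zero is optimal in the simple linear regression of $Y=X\eps$ on any bounded positive regressor $X$ independent of $\eps$.
\end{remark}

\subsubsection{Characterization of the Deviation and the Risk}
Many different deviations share a given statistic. The second converse shows that, for $p<2$ or monotone risk, scale tracking leaves essentially one.

\begin{theorem}[Deviation Theorem]\label{th:dev}
Consider an admissible quadrangle, and assume that $p<2$ or that $\cR$ is monotone. The quadrangle is scale tracking if and only if there are $r\in[1,p]$, a monotone norm $N$, and a nondecreasing convex function $\varphi:\R_+\to\R_+$ such that
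\[
\cS=\cS_{r,N}\ \text{ on bounded r.v.s},\qquad \cD=\varphi\circ\cD_{r,N}\ \text{ on }\cL^p .
\]
If $\cR$ is monotone, one can take $r=1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:track}. For necessity, take $r$ and $N$ from Theorem~\ref{th:stat}; under either assumption $r<2$. We construct linear flows of densities along which $\cD$ is constant, and use their failure to commute to identify the subgradients of $\cD$.

\medskip
\emph{Step 1: a space of densities.} Choose an even integer $m$ with
\begin{equation}\label{eq:m}
m-1>p,\qquad (m-1)(1-1/r)<r .
\end{equation}
If $p<2$, then $m=4$ works. If $r=1$, any large even $m$ works.

Let $\mathbb G=\{z\in\mathbb C:2|\operatorname{Im}z|<1+|\operatorname{Re}z|\}$. Let $\mathbb B$ be the real Banach space of holomorphic functions on $\mathbb G$ that are real on $\R$ and have finite norm $\sup_{\mathbb G}(1+|z|)^m|f(z)|$. For $s\ge1$, the dilation $T_sf(z)=s^{-1}f(z/s)$ is bounded on $\mathbb B$. It maps the density of $Z$ to that of $sZ$. Writing $\partial$ also for differentiation, we have
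\begin{equation}\label{eq:comm}
T_s\partial=s\,\partial T_s .
\end{equation}
If $s>1$ and $z\in\mathbb G$, the disc of radius $(1-1/s)/3$ around $z/s$ lies in $\mathbb G$. By Cauchy's estimates, $\partial T_s$ is then a bounded operator on $\mathbb B$. The same estimates give $f^{(k)}(x)=O(|x|^{-m})$ on $\R$ for every $k$.

Let $\mathbb O$ be the open set of $f\in\mathbb B$ with $\inf_{\R}(1+|x|)^mf(x)>0$. Let $\mathbb O_0$ consist of the probability densities in $\mathbb O$ of r.v.s $Z$ with $0\in\cS_{r,N}(Z)$. Such a $Z$ lies in $\cL^p$, and $\cS_{r,N}(Z)=\{0\}$ by the uniqueness statement in Theorem~\ref{th:track}.

Every such $Z$ is neutral. Indeed, take bounded $Z_n\to Z$ in $\cL^p$ and $C_n\in\cS_{r,N}(Z_n)$. The $C_n$ are bounded and their cluster points lie in $\cS_{r,N}(Z)$, so $C_n\to0$. Each $Z_n-C_n$ is neutral by Theorem~\ref{th:stat}, and neutrality passes to the limit.

We claim that for $Z$ with density $f\in\mathbb O_0$ and distinct $s_1,s_2,s_3>1$,
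\begin{equation}\label{eq:foc}
\text{some }\psi(Z)\in\partial\cD(Z)\text{ satisfies}\quad\int\psi\,T_{s_j}f\,dx=0,\quad j=1,2,3 .
\end{equation}
Let $\sigma_\eta$ be independent of $Z$, equal to each $s_j$ with probability $\eta$, and equal to $1$ otherwise. By neutrality, (F2), and (F3), there is $Q_\eta=\psi_\eta(\sigma_\eta Z)\in\partial\cD(\sigma_\eta Z)$ with $\int\psi_\eta T_{s_j}f\,dx=0$ for each $j$. As $\eta\to0$ we have $\sigma_\eta Z\to Z$, so $Q_\eta$ stays bounded in $\cL^q$. Hence $\psi_\eta$ stays bounded in $\cL^q(f\,dx)$, and converges weak$^*$ to some $\psi$ along a sequence. The difference $Q_\eta-\psi_\eta(Z)$ is bounded in $\cL^q$ and vanishes outside an event of probability $3\eta$. Thus $Q_\eta\to\psi(Z)$ weak$^*$ along that sequence, and $\psi(Z)\in\partial\cD(Z)$. Since $T_{s_j}f/f$ is bounded, \eqref{eq:foc} follows.

\medskip
\emph{Step 2: flows that preserve $\cD$.} Fix $\lambda>1$, write $T=T_\lambda$, and put
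\[
P(z)=z(z-\lambda^{r-1})(z-\lambda^{r-2}),\qquad U=\partial P(T).
\]
The operator $U$ is bounded on $\mathbb B$ because $P(0)=0$. Regard the partial moments as linear functionals of the density. Then $M_\theta^\pm(Tg)=\lambda^\theta M_\theta^\pm(g)$, and \eqref{eq:comm} gives
\[
M_\theta^\pm(Ug)=P(\lambda^{\theta-1})M_\theta^\pm(g')=0\qquad\text{for }\theta\in\{r-1,r\},\ g\in\mathbb B .
\]
Also $\int Ug\,dx=0$. Let $f\in\mathbb O_0$ and $s\ge1$. By Proposition~\ref{prop:dual}(c), the curve $f_t=e^{tUT_s}f$ stays in $\mathbb O_0$ as long as it stays in $\mathbb O$.

Consider any curve of probability densities $f_t\in\mathbb O$ with $\dot f_t=g_t'$, where $f_t$ and $g_t$ are continuous in $\mathbb B$. Let $Z_t$ be the quantile function of $f_t$ evaluated at a fixed uniform r.v. Implicit differentiation gives $\dot Z_t=-g_t(Z_t)/f_t(Z_t)$, which is uniformly bounded on compact time intervals. So $t\mapsto Z_t$ is locally Lipschitz and differentiable in $\cL^p$. At any $t$ where $\cD(Z_t)$ is differentiable, the subgradient inequality, used for increments of both signs, gives
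\begin{equation}\label{eq:chain}
\frac{d}{dt}\cD(Z_t)=\E[\psi(Z_t)\dot Z_t]=-\int\psi\,g_t\,dx\qquad\text{for every }\psi(Z_t)\in\partial\cD(Z_t).
\end{equation}
For $f_t=e^{tUT_s}f$, the function $g_t=P(T)T_sf_t$ is a linear combination of three dilates of $f_t$. By \eqref{eq:foc}, the derivative \eqref{eq:chain} is zero wherever it exists. Since $\cD(Z_t)$ is locally Lipschitz, it is constant.

\medskip
\emph{Step 3: conjugating one flow by another.} Fix $Z$ with density $f\in\mathbb O_0$ and any subgradient $\psi(Z)\in\partial\cD(Z)$, with $\psi$ nondecreasing and right-continuous. Let $s>1$. By Step 2, the densities
\[
e^{tU}e^{\tau UT_s}e^{-tU}f
\]
all have the same deviation when $|t|$ and $|\tau|$ are small. Since $T_sU=sUT_s$, this density equals $\exp\big(\tau\,Ue^{(1-s)tU}T_s\big)f$. Applying \eqref{eq:chain} in the variable $\tau$ at $\tau=0$ yields
\[
\int\psi\;P(T)e^{(1-s)tU}T_sf\,dx=0\qquad\text{for all small }|t|.
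\]
Integration against $\psi$ is a bounded functional on $\mathbb B$, so every Taylor coefficient in $t$ vanishes. By \eqref{eq:comm}, on $\R$ we have
\[
P(T)U^kT_sf=s^{-k}\prod_{i=0}^kP(\lambda^{-i}T)\,T_sf^{(k)},\qquad k\ge0 .
\]
Put $h_k(s)=\int\psi\,T_sf^{(k)}dx=\int\psi(sx)f^{(k)}(x)\,dx$. We have shown that, for every $s>1$, the sequence $j\mapsto h_k(s\lambda^j)$, $j\ge0$, satisfies the linear recurrence with characteristic polynomial $\prod_{i=0}^kP(\lambda^{-i}z)$. This polynomial has the root $0$ with multiplicity $k+1$, the simple root $\lambda^{r-2}$, and the root $\lambda^{r-1}$ with multiplicity at most two. All its other roots are at least $\lambda^r$.

Those larger roots are excluded by growth. Whenever $\cD(Y)\le1$, the subgradient inequality bounds $\E[\psi(Z)Y]$ by the constant $K'=1-\cD(Z)+\E[\psi(Z)Z]$. Hence $\E[\psi(Z)Y]\le K'\Gamma(Y)\le2K'\nu(Y)$ for all $Y$. Taking $Y=\pm\one_{\{\pm Z>x\}}$ gives
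\[
\pm\psi(\pm x)\le2K'\,\frac{\omega(\Pb(\pm Z>x))}{\Pb(\pm Z>x)},\qquad x>0 .
\]
Both tail probabilities have exact order $x^{1-m}$. By \eqref{eq:index} and \eqref{eq:m}, there is $\kappa\in(0,r)$ with $|\psi(x)|=O(1+|x|^\kappa)$. Since $\kappa<m-1$, it follows that $h_k(s)=O(s^\kappa)$ as $s\to\infty$. So no root of size $\lambda^r$ or more contributes to the sequence $h_k(s\lambda^j)$.

Write $(z-\lambda^{r-2})(z-\lambda^{r-1})^2=\sum_{j=0}^3b_jz^j$, and set $\widetilde\psi(x)=\sum_{j=0}^3b_j\psi(\lambda^jx)$. The conclusion of this step is
\begin{equation}\label{eq:vanish}
\int\widetilde\psi(sx)f^{(k)}(x)\,dx=0\qquad\text{for all }k\ge0\text{ and }s>\lambda^{k+1}.
\end{equation}

\medskip
\emph{Step 4: the subgradient is a power.} Consider
\[
H(s,c)=\int\widetilde\psi(c+sx)f(x)\,dx=\frac1s\int\widetilde\psi(y)\,f\Big(\frac{y-c}{s}\Big)dy .
\]
For complex $(s,c)$ near a point of $(0,\infty)\times\R$, the argument $(y-c)/s$ lies in $\mathbb G$ for all real $y$, and the last integrand is $O((1+|y|)^{\kappa-m})$. Thus $H$ is real analytic on $(0,\infty)\times\R$. By \eqref{eq:vanish}, its $k$th derivative in $c$ vanishes at $(s,0)$ for large $s$, and therefore for all $s>0$. This holds for every $k$, so $H\equiv0$. Letting $s\to0$ shows that $\widetilde\psi$ vanishes at all its continuity points.

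Consequently, for every $x$ outside a countable set, there are numbers $\alpha_0,\alpha_1,\alpha_2$ with
\[
\psi(\lambda^jx)=\alpha_0\lambda^{j(r-2)}+(\alpha_1+\alpha_2j)\lambda^{j(r-1)},\qquad j\in\mathbb Z .
\]
The left side is monotone in $j$ and stays bounded as $j\to-\infty$. Since $r<2$, this forces $\alpha_0=0$. If $r=1$, it also forces $\alpha_2=0$. If $r>1$, the sequence tends to $0$ as $j\to-\infty$. Being monotone, it cannot change sign, so again $\alpha_2=0$.

By right-continuity, $\psi(\lambda x)=\lambda^{r-1}\psi(x)$ for all $x\neq0$. The subgradient $\psi(Z)$ was chosen independently of $\lambda$, so this holds for every $\lambda>1$. Hence $\psi$ is a constant multiple of $|x|^{r-1}$ on each half-line. Because $\cD$ is unchanged by adding constants, $\E[\psi(Z)]=0$, which fixes the ratio of the two constants. Comparing with Proposition~\ref{prop:dual}(a) and (b), we conclude that
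\begin{equation}\label{eq:parallel}
\gamma Q\in\partial\cD(Z)\qquad\text{for some }Q\in\partial\cD_{r,N}(Z)\text{ and some }\gamma\ge0 .
\end{equation}

\medskip
\emph{Step 5: integration.} Let $\Theta$ have density proportional to the entire function $((1-e^{-z^2})/z^2)^{m/2}$. If $X$ is independent of $\Theta$ and takes finitely many values, then for every $h>0$ all translates of $X+h\Theta$ have densities in $\mathbb O$. One of these densities lies in $\mathbb O_0$. Property \eqref{eq:parallel} is unaffected by translation, so it holds for $X+h\Theta$.

Every nonconstant $Z\in\cL^p$ is a limit of such r.v.s $Z_n$. The corresponding $Q_n$ and $\gamma_nQ_n$ are bounded in $\cL^q$. The numbers $\gamma_n$ are bounded too, since $\gamma_n\cD_{r,N}(Z_n)=\E[\gamma_nQ_nZ_n]$ and $\cD_{r,N}(Z)>0$. By (F2), property \eqref{eq:parallel} holds at $Z$.

Let $c>0$. Any two points of the level set $\{\cD_{r,N}=c\}$ can be joined inside it by a Lipschitz path $Z_t$ lying in a finite-dimensional subspace: take a polygonal path that avoids the constants, and rescale it. For almost every $t$, with $Q$ and $\gamma$ given by \eqref{eq:parallel} at $Z_t$, the argument used for \eqref{eq:chain} gives
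\[
\frac d{dt}\cD(Z_t)=\gamma\,\E[Q\dot Z_t]=\gamma\,\frac d{dt}\cD_{r,N}(Z_t)=0 .
\]
So $\cD$ is constant on this level set. Both deviations vanish on the level set with $c=0$, which consists of the constants. Hence $\cD=\varphi\circ\cD_{r,N}$, where $\varphi(c)=\cD(cZ_0)$ for any $Z_0$ with $\cD_{r,N}(Z_0)=1$. This function is convex and nondecreasing.
\end{proof}

\begin{corollary}[Coherent risk measures]\label{cor:coh}
Let $\cR$ be a law-invariant subregular risk measure that is finite on $\cL^p$ and coherent in the basic sense. It belongs to a scale tracking quadrangle if and only if $\cR=\cR_{1,N}$ for a monotone norm $N$ with $N(0,1)\le1$. Every such $\cR_{1,N}$ is coherent in the basic sense.
\end{corollary}
\begin{proof}
If $N(0,1)\le1$, then $\cE_{1,N}(X)\le|\E[X]|$ for $X\le0$. So $\cR_{1,N}$ is coherent, and its quadrangle is scale tracking by Theorem~\ref{th:track}.

Conversely, Theorem~\ref{th:dev} gives $\cD=\varphi\circ\cD_{1,N}$. Positive homogeneity makes $\varphi$ linear, and its slope is positive, so we can absorb it into $N$. For an event $B$ of probability $t$, monotonicity of $\cR$ gives
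\[
t\ge\cD(-\one_B)=\min_{0\le c\le1}N\big(c(1-t),(1-c)t\big).
\]
A minimizer satisfies $c(1-t)N(1,0)\le t$ and $(1-c)N(0,1)\le1$. As $t\to0$, the first inequality gives $c\to0$, and the second then gives $N(0,1)\le1$.
\end{proof}

\section{Generalized Regression and Statistical Estimation}\label{sec:reg}
Consider model \eqref{eq:model} with $f^*(\bX)=c_0^*+\mathbf c^{*\top}\bX$, and the linear regression problem
\begin{equation}\label{eq:reg}
\min_{c_0,\mathbf c}\ \cE(Y-c_0-\mathbf c^\top\bX).
\end{equation}

\begin{proposition}[Tracking in linear regression]\label{prop:lin}
An admissible quadrangle is scale tracking if and only if $(c_0^*,\mathbf c^*)$ solves \eqref{eq:reg} in every such model with $\bX$, $\sigma(\bX)$, and $\eps$ bounded. In that case $f^*(\bX)\in\cS(Y|\bX)$ almost surely in these models.
\end{proposition}
\begin{proof}
Suppose that the true coefficients always solve \eqref{eq:reg}. Take $\bX=(\sigma,\mu)$ and $Y=\sigma\eps$. Then
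\[
\cD(\sigma\eps)\le\cE(\sigma\eps)\le\min_C\cE(\sigma\eps+\mu-C)=\cD(\sigma\eps+\mu).
\]
Conversely, suppose that the quadrangle is scale tracking. Theorems~\ref{th:track} and \ref{th:stat} give $0\in\cS(\sigma\eps)$. For every bounded function $\mu$ of $\bX$ we therefore have
\[
\cE(\sigma\eps)=\cD(\sigma\eps)\le\cD(\sigma\eps+\mu)\le\cE(\sigma\eps+\mu).
\]
The same theorems give $0\in\cS(s\eps)$ for every constant $s\ge0$, which proves the last assertion.
\end{proof}

For the two-sided errors, boundedness is unnecessary and the sample problem is consistent.

\begin{proposition}[Consistency]
Let $\cE=\cE_{r,N}$, and let $\eps$, $\sigma(\bX)$, and the components of $\bX$ lie in $\cL^r$. Assume that $\sigma(\bX)>0$, that no nonzero affine function of $\bX$ vanishes almost surely, and that $0\in\cS_{r,N}(\eps)$ is an interior point of the support of $\eps$. Then solutions of \eqref{eq:reg} for the empirical law of $n$ independent observations converge almost surely to $(c_0^*,\mathbf c^*)$.
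\end{proposition}
\begin{proof}
By Theorem~\ref{th:track}, $(c_0^*,\mathbf c^*)$ is the unique solution of \eqref{eq:reg}. The law of large numbers, applied to the two partial moments, shows that almost surely the empirical objectives converge to the population objective at all rational points. They are convex, so they converge uniformly on compact sets \cite[Theorem 10.8]{Roc}. On any fixed sphere around $(c_0^*,\mathbf c^*)$ they eventually exceed their value at the center. By convexity, all their minimizers then lie inside that sphere.
\end{proof}

For $r=1$ and polyhedral $N$, the sample problem is a linear program with two auxiliary variables per observation. For the non-elicitable statistic of Example~\ref{ex:euclid}, one three-dimensional second-order cone constraint is needed in addition.

\begin{remark}[Scope]
Three questions are not settled here. First, finiteness of $\cD$ on some $\cL^p$ with $p<\infty$ excludes worst-case and exponential deviations, such as those of the total variation and Kullback--Leibler quadrangles in \cite{GMRU}. Second, for $p\ge2$ and nonmonotone $\cR$ we classify the statistics but not the deviations, and Example~\ref{ex:sum} shows that more deviations occur there. Third, scale tracking asks regression to return $f^*$, which forces the statistic to be positively homogeneous on bounded r.v.s. For other statistics the conditional statistic need not be linear in $\sigma(\bX)$. Expected losses track it over sufficiently rich function classes \cite{GMRU}, and we do not determine which other errors do.
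\end{remark}

\end{document}
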